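# Similarity Networks without a Common Order: Undecidability with Two Features of Unbounded Finite Range

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the graphs of a similarity network can be checked for consistency, that is, whether some distribution makes every local network a minimal Bayesian network. Features are finite-valued, but their numbers of values are not prescribed. We prove three results. (1) Consistency is undecidable with only two features. In fact, the sets of prior odds that such graphs enforce are exactly the recursively enumerable unions of semialgebraic sets defined over the integers. (2) With three features, it is undecidable even if the hypothesis node is always a root and every local network compares two hypotheses. (3) It is decidable if the local networks share an order of the features. Each result holds both for arbitrary and for strictly positive distributions.

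## 1 Introduction

A Bayesian network cannot contradict itself. A similarity network can, because it describes one domain by several local networks whose sets of hypotheses overlap. A model builder would like to find such contradictions in the graphs, before any probabilities are assessed.

Heckerman [1991] developed similarity networks under four assumptions:

1. The hypothesis variable is a root.
2. Each local network compares two hypotheses.
3. The local networks respect a common order of the variables.
4. The distribution is strictly positive.

In this setting he showed how to recover the distribution and gave algorithms that test the graphs for consistency. Geiger and Heckerman [1991] then removed all four assumptions from the computation of posterior probabilities. They also suggested that the independence semantics of local networks can serve to check the consistency of the input.

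We determine how far that relaxation extends. When the numbers of feature values are left open, consistency remains decidable without assumptions 1, 2 and 4. It becomes undecidable as soon as assumption 3 alone is dropped.

The closest earlier results concern ordinary conditional independence. Its implication problem is undecidable [Li, 2023; Kühne and Yashfe, 2022], even when the premises come from two Bayesian networks [Li, 2024]. Those constructions use deterministic relationships and an unbounded number of variables. The latter is unavoidable, since a fixed set of variables admits only finitely many ordinary assertions. Implication for context-specific independence [Boutilier et al., 1996] has been studied with prescribed value sets, where it is decidable [Corander et al., 2019]. We show that asymmetric independence is undecidable with *three variables*, namely a hypothesis variable and two features, and with no zero probabilities. Only the list of hypotheses and their cover grow with the input. No smaller number of variables suffices.

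Section 2 defines the problems. Section 3 characterizes what two features can express, Section 4 treats networks that keep assumptions 1, 2 and 4, and Section 5 treats networks with a common order. Familiarity with Bayesian networks is assumed [Pearl, 1988].

## 2 Similarity Networks and Consistency

The following variant of Geiger and Heckerman's secured-building story shows how local networks can conflict.

> People at a gate are described by gender ($g$), badge ($b$) and briefcase ($c$). To compare workers with executives, an expert draws $g\to b\to c$ and links from the identity $h$ to all three features. To compare workers with visitors, she draws only links into $c$, from $g$, $b$ and $h$. To compare workers with spies, she draws links into $b$ from $g$, $c$ and $h$, and a link $g\to c$.

Among workers, the first network makes $g$ and $c$ independent given $b$, and the second makes $g$ and $b$ independent. Hence $g$ and $c$ are independent among workers. The third network gives $(g,c)$ the same distribution for workers and spies. Its link $g\to c$ therefore claims a dependence that cannot exist.

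**Definition** A *similarity network* $S$ consists of a finite set of hypotheses (the values of $h$), a finite set of other variables called *features*, and a connected cover of the hypotheses by distinct sets called *cells*. Each cell $A$ has a *local network* $D_A$, a connected directed acyclic graph on $h$ and some of the features.

The features' value sets are not part of $S$. A *distribution* $P$ chooses a finite value set for each feature and gives every hypothesis positive probability.

**Definition** $P$ *satisfies* $S$ if, for every cell $A$ and conditional on $h\in A$, the variables of $D_A$ factor according to $D_A$ and are jointly independent of the omitted features. $P$ *realizes* $S$ if, in addition, no link can be deleted without destroying this factorization. $S$ is *consistent* if some distribution realizes it.

These are the ordinary similarity networks of [Geiger and Heckerman, 1991], later called type 1 [Geiger and Heckerman, 1993]. If $P$ satisfies $S$, a link $z'\to z$ of $D_A$ can be deleted exactly when $z$ and $z'$ are independent given the other parents of $z$ and $h\in A$.

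An *assertion* is a conditional independence statement conditioned on $h\in A$, for some nonempty set $A$ of hypotheses. $S$ *implies* an assertion if it holds in every distribution that satisfies $S$. The *positive* versions of consistency and implication consider only strictly positive distributions.

A set is *semialgebraic* if it is obtained by finite unions and intersections from sets $\{p=0\}$ and $\{p>0\}$, where $p$ is a polynomial with integer coefficients. Every first-order formula over the ordered field of reals defines a semialgebraic set, a description of that set is computable, and its emptiness is decidable [Tarski, 1951]. Thus all our problems are decidable once the numbers of feature values are fixed.

## 3 Networks with Two Features

### 3.1 Expressive Power

A local network such as $x\to h\leftarrow y$ asserts independence in a mixture of hypotheses. It therefore constrains their prior probabilities. We now determine all the constraints that can arise.

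**Definition** Given hypotheses $h_0,\ldots,h_m$ of $S$, the *odds set* of $S$ consists of the vectors
$$\big(P(h_1)/P(h_0),\ldots,P(h_m)/P(h_0)\big)$$
for which $P$ realizes $S$. The *positive odds set* uses strictly positive $P$ only. An *effective union* is the union of a computable sequence of semialgebraic sets.

**Theorem 1** *The odds set and the positive odds set of every similarity network are effective unions. Conversely, from an algorithm enumerating an effective union $E\subseteq(0,\infty)^m$, one can construct a similarity network with two features whose odds set and positive odds set both equal $E$. The construction uses cells with more than two hypotheses, and local networks in which $h$ is not a root.*

For example, there is a finite collection of graphs, each on at most three nodes, that allows the prior odds of spy to visitor to be any prime number and nothing else.

The proof first expresses $E$ by equations between tables, and then expresses these equations by local networks.[^1]

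### 3.2 Equations between Tables

**Definition** A *system* is a finite list of constraints on unknown functions $X\times Y\to\mathbb R$. The permitted constraints are:

1. $f=1$, $\;f=g$, or $f+g=e$;
2. $r$ depends only on $x$, and $g=rf$;
3. $\sum_y v(y)f(x,y)=0$ for every $x$;

and the transposes of (2) and (3), which exchange $x$ with $y$ and $v$ with $u$. A *solution* consists of nonempty finite sets $X,Y$, positive weights $u$ on $X$ and $v$ on $Y$, and functions that obey the constraints.

**Lemma 1** *For every effective union $E\subseteq(0,\infty)^m$, one can construct a system with output unknowns $o_1,\ldots,o_m$ as follows. In every solution the outputs are constants that form a point of $E$. Every point of $E$ arises from a solution with $|X|,|Y|\ge2$.*

Constraint (2) and its transpose can make an unknown depend only on $x$, depend only on $y$, or be constant. By naming subterms, we can impose any integer polynomial equation, pointwise, on functions of $x$.

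Every semialgebraic set $T$ is the projection of the zero set of an integer polynomial. Indeed, replace $p>0$ by $pz^2-1=0$ with a new variable $z$, conjunctions by sums of squares, and disjunctions by products. For a tuple $\xi$ of functions of $x$, we can therefore require that $\xi(x)\in T$ for all $x$.

Next let $\eta$ be a tuple of functions of $y$, of the same length as $\xi$. The inclusion $\operatorname{range}\xi\subseteq\operatorname{range}\eta$ holds if and only if some $f$ satisfies
$$\xi_jf=\eta_jf\ \text{ for all } j,\qquad \sum_y v(y)\big(f(x,y)-1\big)=0\ \text{ for all } x.$$
The second condition gives each $x$ some $y$ with $f(x,y)\ne0$, and then the first gives $\xi(x)=\eta(y)$. Conversely, each row of $f$ can be concentrated on one matching $y$. The opposite inclusion is expressed by transposing.

Now take a program with finitely many real registers, using $0,1,+,-,\times$ and sign tests, that halts on input $o$ exactly when $o\in E$. Such a program exists. Registers holding integers can simulate any algorithm [Minsky, 1967], so they can enumerate the sets that make up $E$. Two further registers evaluate each defining polynomial at $o$, one monomial at a time.

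A configuration of this program is a real vector listing the instruction number and the registers. The halting condition and the successor relation are semialgebraic. Let $\gamma_o$ be the initial configuration on input $o$.

The system has constants $o$, functions $\gamma,t,\gamma',t'$ of $x$, and a tuple $\eta$ of functions of $y$. It requires the following.

- At each $x$, either $\gamma$ is halting and $(\gamma',t')=(\gamma,t)$, or $\gamma'$ is the successor of $\gamma$ and $t'=t+1$.
- $\{(\gamma_o,0)\}\cup\operatorname{range}(\gamma',t')\subseteq\operatorname{range}\eta\subseteq\operatorname{range}(\gamma,t)$.

By induction, every configuration of the run on $o$, paired with its time, lies in the range of $(\gamma,t)$. Since $X$ is finite, the run halts and $o\in E$. Conversely, a halting run gives a solution: let both $X$ and $Y$ list its configurations and times, with the last entry repeated. □

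### 3.3 From Equations to Local Networks

**Lemma 2** *For a system as in Lemma 1, one can construct a similarity network $S$ with features $x,y$, designated hypotheses $h_0,\ldots,h_m$, and an assertion $\sigma$ such that:*

*(a) every distribution that realizes $S$ violates $\sigma$;*

*(b) if $P$ satisfies $S$ and violates $\sigma$, its odds vector is the output of a solution;*

*(c) the output of every solution with $|X|,|Y|\geq 2$ is the odds vector of a strictly positive distribution that realizes $S$.*

Identify a hypothesis $a$ with the nonzero matrix $M_a(x,y)=P(a,x,y)$. A common normalizing factor is immaterial. We use the following local networks and their transposes. The last column concerns strictly positive matrices.

| Local network | Cell | Condition imposed | Minimal whenever |
|---|---|---|---|
| $h$ alone | $\{a,b\}$ | $M_a$ and $M_b$ are proportional | always |
| $h\to y$ | $\{a,b\}$ | $M_a=\alpha\beta^T$ and $M_b=\alpha\beta'^T$ | $\beta,\beta'$ are not proportional |
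| $x\to h\leftarrow y$ | any $A$ | $\sum_{a\in A}M_a$ has rank one | some $M_a$ has rank $\ge2$ |
| $h\leftarrow x\to y$ | $\{a,b\}$ | corresponding rows are linearly dependent | $M_a$ has rank $\ge 2$ and the ratio of rows varies with $x$ |
| $x\to y\leftarrow h$ | $\{a,b\}$ | the vectors of row sums are proportional | exactly one of $M_a,M_b$ has rank one |

The conditions restate the factorizations. In the third line, deleting a link would make every $M_a$ a row or column rescaling of the sum, and hence of rank one. In the fourth, deleting a link would make the ratio constant or the rank one. In the fifth, deleting either link would make the two ranks equal.

We build $S$ in six steps. For each step we show what it forces under the assumptions of (b). We also show how, given a solution as in (c), to choose positive matrices that make its local networks valid and minimal.

**Step 1: Anchors.** Create hypotheses $a_{ij}$ for $i,j\in\{1,2\}$. Give each cell $\{a_{i1},a_{i2}\}$ the network $h\to y$, and each cell $\{a_{1j},a_{2j}\}$ the network $h\to x$. Then $M_{a_{ij}}$ is a positive multiple of $u_iv_j^T$ for some nonnegative vectors $u_i,v_j$. Scale them so that $U:=M_{a_{11}}=u_1v_1^T$. Create also a proportional copy $c_{ij}$ of each anchor, using the cell $\{a_{ij},c_{ij}\}$ with $h$ alone.

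Let $\sigma$ say that $x$ and $y$ are independent given $h\in\{a_{11},a_{22}\}$. It fails exactly when both pairs $u_1,u_2$ and $v_1,v_2$ are linearly independent. If either pair is dependent, a link of an anchor cell can be deleted. This proves (a).

For (c), put $u_1=u$ and $v_1=v$. Choose positive $u_2,v_2$ not proportional to them, and give $a_{ij}$ and $c_{ij}$ the matrix $u_iv_j^T$.

**Step 2: Linear equations.** Consider the spaces of matrices
$$L_1=\{u_1z^T\},\qquad L_2=\{u_2z^T\},\qquad L_3=\{zv_1^T\},$$
where $z$ ranges over real vectors. Let $A,B$ be disjoint sets of hypotheses, not both empty and containing no $c_{ij}$. We can impose
$$\sum_{a\in A}M_a-\sum_{b\in B}M_b\in L_i.\tag{1}$$
For $i=1,2$, create hypotheses $p,q$. Give the network $x\to h\leftarrow y$ to six cells: each of $A\cup\{p,q\}$ and $B\cup\{p,q\}$, taken alone, with $c_{i1}$ added, and with $c_{i2}$ added. For $L_3$ use $c_{11},c_{21}$ and transpose the argument.

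The sum over $A\cup\{p,q\}$ is a nonzero matrix $\alpha\beta^T$. Its rank stays one when a positive multiple of $u_iv_j^T$ is added, for $j=1$ and for $j=2$. If $\alpha$ were not proportional to $u_i$, then $\beta$ would be proportional to both $v_1$ and $v_2$, which is impossible. So this sum lies in $L_i$. The same holds for $B$, and subtraction gives Eq. (1).

Conversely, suppose positive matrices obey Eq. (1). Choose a positive $M_q$ of rank at least two, and put $M_p=W-M_q-\sum_{a\in A}M_a$, where $W\in L_i$ has sufficiently large entries. All six sums lie in $L_i$, and $q$ makes all six networks minimal.

Now $L_1\cap L_2=\{0\}$ and $L_1\cap L_3=\mathbb RU$. We can therefore equate two sums of distinct hypotheses, and we can require a matrix to be a multiple of $U$. All matrix equations below are imposed in this way.

**Step 3: Supports.** Call the anchors and the hypotheses named in Steps 4–6 *working* hypotheses. For each working $a$, create $a^-,a^+,b,b'$ and impose
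$$M_{a^-},M_{a^+}\in\mathbb RU,\qquad M_a=M_{a^-}+M_b,\qquad M_{a^+}=M_a+M_{b'}.$$
Then $M_a$ lies between two positive multiples of $U$. Let $X,Y$ be the supports of $u_1,v_1$. Every working matrix is positive on $X\times Y$ and zero elsewhere. In (c), take $M_{a^-}$ small and $M_{a^+}$ large.

**Step 4: Unknowns and outputs.** For each unknown $f$, create hypotheses $f^+,f^-$ and write $[f]=M_{f^+}-M_{f^-}$. They represent the function $f=[f]/U$ on $X\times Y$, with entrywise division. The weights are $u_1,v_1$. Every real function has such a representation by positive matrices.

By introducing copies, we may assume that no unknown is repeated within a constraint. Constraints of form (1) then become the matrix equations $[f]=U$, $[f]=[g]$ and $[f]+[g]=[e]$.

Let $h_0=a_{11}$, and create $h_j$ with $M_{h_j}=[o_j]$. When $o_j$ is a positive constant, it equals $P(h_j)/P(h_0)$.

**Step 5: Products.** For a constraint of form (2), create hypotheses with matrices $B_0,\ldots,B_3$, and impose
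$$B_1=B_0+U,\qquad B_2=B_0+M_{a_{12}},\qquad B_3=B_0+[f].$$
Create $B'_0,\ldots,B'_3$, and for $j<l$ create $B_{jl}=B_j+B_l$ and $B'_{jl}=B'_j+B'_l$. Give the network $h\leftarrow x\to y$ to the ten cells $\{B_j,B'_j\}$ and $\{B_{jl},B'_{jl}\}$.

Fix $x\in X$. Row $x$ of $B'_j$ is some multiple $\rho_j$ of row $x$ of $B_j$. If the rows of $B_j$ and $B_l$ are linearly independent, the cell $\{B_{jl},B'_{jl}\}$ forces $\rho_j=\rho_l$. The span of the rows of $B_0,B_1,B_2$ contains $v_1$ and $v_2$, so two of these rows are independent. Each of the four rows is independent of at least one of those two. Hence all $\rho_j$ agree, and $B'_j=\rho'(x)B_j$ for a single function $\rho'$.

Repeat with new hypotheses $B''_j,B''_{jl}$, obtaining $\rho''$. Finally impose
$$[r]=(B'_1-B'_0)-(B''_1-B''_0),\qquad [g]=(B'_3-B'_0)-(B''_3-B''_0).$$
These equations say that $r=\rho'-\rho''$ and $g=rf$.

For (c), write $r$ as a difference of two positive nonconstant functions of $x$. Choose $B_0$ with large entries so that all $B_j$ and $B_{jl}$ have rank at least two. This is possible because, for each of them, a fixed $2\times2$ minor is a nonzero polynomial in $B_0$. All twenty networks are then minimal. The transposed constraint is handled symmetrically.

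**Step 6: Averages.** A constraint of form (3) says that the row sums of $[f]$ vanish. For $i=1,2$, create $F_i,F'_i$ with $[f]=F_i-F'_i$. Give the network $x\to y\leftarrow h$ to the cells $\{F_i,a_{i1}\}$ and $\{F'_i,a_{i1}\}$. The vector of row sums of $[f]$ is then a multiple of both $u_1$ and $u_2$, so it is zero.

For (c), take a nonzero vector $z$ whose entries sum to zero, and put
$$F'_i=\lambda u_iv_1^T+\mu u_{3-i}z^T,\qquad F_i=F'_i+[f].$$
For all but at most two values of $\mu$, neither matrix lies in $L_i$. Fix such a $\mu$, and take $\lambda$ large enough to make both matrices positive. Their row sums are proportional to $u_i$, so rank one would place them in $L_i$. Both therefore have rank at least two, and the networks are minimal. The transposed constraint is again symmetric.

The cells are distinct, since each use of a step creates its own hypotheses. The cover is connected: the anchors and their copies are connected, and by Steps 2 and 3 every other hypothesis shares a cell with some $c_{ij}$. Thus $S$ is a similarity network, and the six steps prove (b) and (c). □

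The two lemmas give the second half of Theorem 1. For the first half, fix the number of values of each feature. The statement that $P$ realizes $S$, with or without strict positivity, is then first-order in the entries of $P$. By Tarski's theorem the resulting odds form a semialgebraic set with a computable description. Enumerating the numbers of values gives an effective union. □

**Corollary 1** *For similarity networks with two features of unprescribed finite range, consistency is complete for the recursively enumerable problems, and implication is complete for their complements. No computable function of a consistent network bounds the number of feature values needed to realize it. The positive versions have the same properties.*

Given a Turing machine, let the $i$th semialgebraic set be $\{1\}$ if the machine halts within $i$ steps, and empty otherwise. By the lemmas, the resulting $S$ is consistent exactly when the machine halts, and implies $\sigma$ exactly when it does not. Both consistency and non-implication can be confirmed by trying all numbers of values. A computable bound would make this search finite. □

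In particular, no effective system of inference rules or graphical criteria derives exactly the assertions implied by networks on $h,x,y$.

## 4 Networks Rooted at the Hypothesis Node

The construction above depends on mixtures of hypotheses, and one might blame the result on dropping assumptions 1 and 2. The gate example suggests a different mechanism. There, one local network multiplies two conditional probability tables, and the others carry tables from one hypothesis to another. This alone is enough to simulate a computation.

**Theorem 2** *Consider similarity networks with three features of unprescribed finite range, in which every cell has two hypotheses and $h$ is a root of every local network. For these networks, consistency, implication and their positive versions are undecidable.*

We use deterministic Turing machines started on a blank one-way tape, which they never leave on the left. Each has halting states $q_{\rm acc},q_{\rm rej}$ and a different start state $q_0$. No decidable set contains all accepting machines and no rejecting one. This is the standard existence of recursively inseparable sets [Rogers, 1967].[^2]

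### 4.1 Construction

Write a configuration as $\alpha q\beta\#$, where $\alpha,\beta$ are words of tape symbols and the head reads the symbol after $q$. For nonhalting $q$, use the rules
$$qa\to bq',\qquad cqad\to q'cbd,\qquad q\#\to q\,{\sqcup}{\sqcup}{\sqcup}\,\#.$$
The first two are present when the machine, reading $a$ in state $q$, writes $b$, enters $q'$, and moves right or left respectively. Here $c$ is any tape symbol, $d$ is any tape symbol or $\#$, and $\sqcup$ is the blank. Every rule preserves length modulo 3. The start word is $s=q_0\#$.

The features are $x_0,x_1,x_2$, indexed modulo 3. Create a hypothesis $(w,i)$ for each index $i$ and each word $w$ of length 1, 2, 4 or 5 over the states, the tape symbols and $\#$. Its *table* is the joint distribution of $(x_i,x_{i+|w|})$ under that hypothesis.

Split each such word of length greater than one as $w=w'w''$, according to $2=1+1$, $4=2+2$ or $5=1+4$. The indices $i$, $j=i+|w'|$ and $l=i+|w|$ are then distinct.

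An *agreement network* on two features has one link between them, and links into the third feature from both of them and from $h$. It says exactly that the two features have the same joint distribution under both hypotheses of its cell. The network $S$ has the following cells.

1. For $|w|>1$, the cell $\{(w,i),(w',i)\}$ agrees on $(x_i,x_j)$, and $\{(w,i),(w'',j)\}$ agrees on $(x_j,x_l)$.
2. For each rule $w\to\tilde w$, the cell $\{(w,i),(\tilde w,i)\}$ agrees on $(x_i,x_{i+|w|})$.
3. For $|w|>1$, pair $(w,i)$ with a new hypothesis. Draw $x_i\leftarrow x_j\to x_l$ and links from $h$ to all features.
4. Pair each $(q_{\rm rej},i)$ with a new hypothesis. Draw only links from $h$ to all features.
5. The *test cell* pairs $(s,0)$ with a new hypothesis. It agrees on $(x_0,x_2)$, using the link $x_0\to x_2$.

Word lengths distinguish cells of the first kind from those of the second. The cover is connected, because $(ab,i)$ joins $(a,i)$ to $(b,i+1)$ for all letters $a,b$, and each longer word is joined to a shorter one.

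### 4.2 Rejecting Machines

Let $P$ satisfy $S$, with zeros allowed. The cells of $(ab,i)$ show that $x_{i+1}$ has the same distribution under $(a,i)$ and $(b,i+1)$, for all $a,b$. Call it $\mu_{i+1}$. By induction on length, the table of $(w,i)$ has marginals $\mu_i$ and $\mu_{i+|w|}$. On their supports it defines a stochastic matrix $K(w,i)$.

Cells of kinds 1 and 3 give
$$K(w,i)=K(w',i)\,K(w'',j).$$
Thus $K(w,i)$ is the product of the matrices of its letters, taken at successive indices. Use this product to define $K$ for words of any length. By the cells of kind 2, applying a rule inside a word leaves $K(\cdot,0)$ unchanged.

If the machine rejects, $K(s,0)$ therefore equals a product containing some $K(q_{\rm rej},i)$. That factor has rank one by the cells of kind 4. So $x_0$ and $x_2$ are independent under $(s,0)$, and the link $x_0\to x_2$ of the test cell can be deleted.

### 4.3 Accepting Machines

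Call two words *equivalent* if rules, applied in either direction, turn one into the other. Rules take configurations to configurations in both directions, and each configuration has at most one successor. If the machine accepts, the words equivalent to $s$ are therefore exactly the configurations that lead to its final configuration. No rule shortens a word, so these words form a finite set $C$. None contains $q_{\rm rej}$.

Let $\Pi$ be the set of equivalence classes of prefixes of words in $C$, including the empty and the full prefixes. A word equivalent to such a prefix is again such a prefix. Each $\pi\in\Pi$ is thus finite, and we let $\ell(\pi)$ be the greatest length of its members. Put $\varepsilon=1/(2|\Pi|)$. For a nonempty word $w$, define a matrix indexed by $\Pi$:
$$N_w(\pi,\pi')=\begin{cases}\varepsilon^{\ell(\pi')-\ell(\pi)}&\text{if }\pi'=\pi w,\\0&\text{otherwise.}\end{cases}$$
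Equivalent words have equal matrices. Also $N_{w'}N_{w''}=N_{w'w''}$, because $\pi w'w''\in\Pi$ implies $\pi w'\in\Pi$. Each row has at most one nonzero entry, which is at most $\varepsilon$. Finally, $N_{q_{\rm rej}}=0$ and $N_s\ne0$.

Let each feature range over $\{-1,1\}^\Pi$, and put
$$\kappa_w(\xi,\zeta)=1+\xi^TN_w\zeta\ \ge\ \tfrac12.$$
The uniform average of $\kappa_w$ over either argument is 1. Since $\zeta\zeta^T$ averages to the identity matrix,
$$\mathbb E_\zeta\,\kappa_{w'}(\xi,\zeta)\,\kappa_{w''}(\zeta,\theta)=\kappa_{w'w''}(\xi,\theta).\tag{2}$$

Give the hypotheses equal priors, and assign the following densities relative to the uniform distribution.

- A letter $(a,i)$ receives $\kappa_a(x_i,x_{i+1})$.
- A longer $(w,i)$ receives $\kappa_{w'}(x_i,x_j)\kappa_{w''}(x_j,x_l)$.
- Each new hypothesis of kind 3 or 4 receives a positive product density with three nonuniform marginals.
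- The new hypothesis of the test cell receives $\kappa_s(x_0,x_2)\big(1+\tfrac12x_0(\pi)x_1(\pi)x_2(\pi)\big)$, for one fixed $\pi\in\Pi$.

By Eq. (2), the table of $(w,i)$ has density $\kappa_w$. Hence this strictly positive $P$ satisfies $S$. Since $N_s\neq0$, the features $x_0,x_2$ are dependent under $(s,0)$. Together with Section 4.2, this proves both claims about implication.

For consistency, observe that the test network is minimal for $P$. The link $x_0\to x_2$ is needed because $N_s\ne0$. Both feature links into $x_1$ are needed under the new hypothesis. The link from $h$ is needed because only one of the two densities is invariant under reversing all signs.

Form the finite list of all networks obtained from $S$ by deleting links outside the test cell and then removing nodes disconnected from $h$. Retain only those in which cells of kinds 3 and 4 lose no node.

Every distribution that satisfies a listed network also satisfies $S$. This is immediate for cells that lose no node. In an agreement network, the third feature remains a sink and the only possible child of $h$. The two agreeing features therefore remain jointly independent of $h$, whether or not they are removed. So, if the machine rejects, Section 4.2 shows that no listed network is consistent.

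If the machine accepts, delete links until every local network is minimal for $P$, and remove the disconnected nodes. In cells of kinds 3 and 4 every feature depends on $h$, so none is removed. Thus $P$ realizes a listed network. A test for either version of consistency, applied to the list, would separate accepting from rejecting machines. □

## 5 Networks with a Common Order

Both constructions direct links between the same features in opposite ways. The next theorem shows that some conflict of order is necessary.

**Definition** $S$ is *ordered* if its features can be listed as $x_1,\ldots,x_n$ so that, for each local network, $h$ can be inserted into the list with all links pointing forward. The position of $h$ may vary between local networks.

Assumption 3 makes a network ordered. Every network with one feature is also ordered.

**Theorem 3** *Let $S$ be ordered, with $k$ hypotheses and $e$ links in total. Define*
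$$d_j=k\,d_1\cdots d_{j-1}+4(e+1).$$
*If a distribution realizes $S$, then so does one with the same prior in which each $x_j$ has at most $d_j$ values. The same bounds suffice for satisfying $S$ while violating a given assertion. Strict positivity can be preserved in both cases. Consequently, for ordered networks, both versions of consistency and implication are decidable, and both odds sets are semialgebraic.*

The proof reweights one feature at a time.[^3] Satisfying $D_A$ amounts to the following assertions, conditional on $h\in A$.

- The variables of $D_A$ are independent of the omitted features.
- Given its parents, each node of $D_A$ is independent of all other earlier variables in the list.

The first assertion allows omitted features to be included in the second. The variables mentioned by each assertion are thus exactly $x_1,\ldots,x_l$ for some $l$, possibly together with $h$. Moreover, independence of $Z_1$ and $Z_2$ given $Z_3$ means that the marginal on these variables has the form $\phi(Z_1,Z_3)\psi(Z_2,Z_3)$.

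Replace $P$ by $P'=\omega(x_j)P$, where $\omega\ge0$ is chosen to preserve the marginal of $(h,x_1,\ldots,x_{j-1})$. Assertions with $l<j$ are unaffected. For $l\ge j$, the relevant marginal is multiplied by $\omega(x_j)$, which can be absorbed into $\phi$ or $\psi$. Hence $P'$ satisfies $S$.

We must also preserve at most $e+1$ failures of independence, one for each link and one for the given assertion. Each is witnessed by an inequality
$$P(z_1,z_2,z_3,A)\,P(z_3,A)\ne P(z_1,z_3,A)\,P(z_2,z_3,A).$$
Require $\omega$ to preserve these four probabilities as well.

Treat $j=1,\ldots,n$ in turn. At stage $j$, our requirements are at most $d_j$ linear equations in $\omega$, and $\omega\equiv1$ solves them. By Carathéodory's theorem for cones, some nonnegative solution has at most $d_j$ nonzero entries. Use it, and discard the values of $x_j$ with weight zero. This preserves the prior and strict positivity. After stage $n$ all the bounds hold, and the remaining claims follow from Tarski's theorem. □

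In particular, the two features of Corollary 1 cannot be reduced to one. Theorems 2 and 3 also settle all sixteen combinations of Heckerman's assumptions.

**Corollary 2** *Impose any subset of assumptions 1–4, leaving the numbers of feature values unprescribed. Consistency of similarity networks is decidable if and only if the subset contains assumption 3.*

## 6 Summary

Geiger and Heckerman showed that a common order is not needed to compute posteriors from local networks that come from a distribution. Of the four original assumptions, however, it is exactly the one needed to decide whether the graphs can come from a distribution at all. Without it, two features can enforce any effective union of semialgebraic constraints on the prior odds, and three features make consistency undecidable even under the other three assumptions.

These limits concern qualitative reasoning, carried out before the numbers of feature values are fixed. They do not affect inference from a coherently assessed network.

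Three questions are left open: (1) whether consistency is decidable for two features when $h$ is always a root, (2) what happens for a fixed number of features when the cover has no cycles, and (3) the exact complexity of the ordered case, where our bounds on the numbers of values are doubly exponential.

[^1]: Encoding arithmetic in qualitative constraints follows the tradition of Mnëv's universality theorem [1988]; see Boege [2022] for Gaussian independence. The programs used below are those of Blum, Shub and Smale [1989]. The range inclusions resemble the inclusion dependencies of database theory [Chandra and Vardi, 1985].

[^2]: Encoding machines by word rules is due to Post [1947]. Finite nilpotent quotients serve as counterexamples in the work of Gurevich and Lewis [1984]. Word problems also underlie the undecidability results cited in Section 1.

[^3]: This adapts the support-reduction method used to bound auxiliary variables in information theory [Ahlswede and Körner, 1975].
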